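# LEARNING COMMUTATIVE ZERO-REVERSIBLE LANGUAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset of $\mathbf N^k$ is called reversible if, together with $x$, $y$, and $z$, it contains $x-y+z$ whenever that vector is nonnegative. These sets are the letter counts of the commutative zero-reversible languages. Helmbold, Sloan, and Warmuth observed that for $k\ge3$ such a set need not be the nonnegative part of a coset of a lattice, and so escapes their learning algorithm. It is shown here that every reversible set is a union of boundedly many such parts, and that the least bound $f(k)$ satisfies $\log_2 f(k)\sim 2^k/\sqrt{2\pi k}$.

This structure is used to learn the whole class. For each fixed $k\ge2$ the optimal mistake bound is $\Theta(\log n)$, where $n$ is the largest letter count seen, and this order is attained in time polynomial in $\log n$. The constant is necessarily $2^{2^{k\pm O(\log k)}}$. Until $n$ is triply exponential in $k$, the optimal bound is instead $(\log 4n)^{\Theta(k)}$.

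**Key words.** lattices, reversible languages, mistake bounds, Dedekind numbers

**AMS subject classifications.** 68Q32, 68Q45, 11H06, 05D05

## 1. Introduction.

The cosets of integer lattices are the nonempty subsets of $\mathbf Z^k$ closed under $x-y+z$. Call the intersection of a coset with $\mathbf N^k$ a *trace*. Call $S\subseteq\mathbf N^k$ *reversible* if
$$x,y,z\in S\ \text{ and }\ x-y+z\ge0\quad\Longrightarrow\quad x-y+z\in S.$$
Every trace is reversible. Helmbold, Sloan, and Warmuth [8] gave an efficient on-line algorithm for learning traces, and remarked (§6.5) that every nonempty reversible set is a trace when $k\le2$. They also gave the example $\{(1,1,1),(3,0,0),(0,3,0)\}$, which is reversible although any coset containing it contains $(0,0,3)$. Their algorithm therefore fails on some commutative zero-reversible languages over three letters.

We ask how far a reversible set can be from a trace. Let $f(k)$ be the least number such that every reversible subset of $\mathbf N^k$ is a union of at most $f(k)$ traces. It is not evident that $f(3)$ is finite. Our main result is that
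$$\log f(k)=(1+o(1))\,\frac{2^k}{\sqrt{2\pi k}},\tag{1}$$
and that $f(k)$ is finite for every $k$. (All logarithms are to base two unless a base is shown.)

We then determine how hard reversible sets are to learn from instances in $\{0,\dots,n\}^k$.

1. For fixed $k\ge2$ the optimal mistake bound is $\Theta(\log n)$, and the closure algorithm attains this order. As $n\to\infty$, the ratio of either bound to $\log n$ is $2^{2^{k\pm O(\log k)}}$.
2. If $k\ge100$ and $\log\log4n\le2^{\lfloor k/100\rfloor}$, then the VC dimension, the optimal mistake bound, and the mistake bound of the closure algorithm are all $(\log4n)^{\Theta(k)}$.
3. A bound of the form in item 1 is achieved by an algorithm whose updates take total time $(k\log4n)^{O(k)}$.

The upper bounds do not require the target language to be regular. The lower bounds use only regular targets.

Angluin [2] introduced the reversible languages and showed how to identify them in the limit. Abe [1] learns every commutative regular language with $O(s^kk\log s)$ mistakes, where $s$ is the number of states. That bound is polynomial in $s$, and $s$ is not controlled by the instances seen. For commutative zero-reversible languages over three or more letters we know of no earlier bound in terms of $n$ that is better than polynomial. Reversible sets are slices in the sense of Eilenberg and Schützenberger [5], and hence semilinear, but every antichain is a slice, so no bound on $f(k)$ follows. González, Hermo, and Lin [7] recently extended the lattice algorithm to unions of intersecting cosets in one dimension, using additional queries.

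The expression in (1) also occurs in the work of Spencer [15] and of Hoşten and Morris [9] on the order dimension of complete graphs. In our terms, that work concerns sets in which no point lies below the componentwise maximum of two others, and our lower bound on $f(k)$ comes directly from the construction in [15]. The main difficulty here is the upper bound, which must cover sets, possibly infinite, in which $x-y+z$ applies freely.

## 2. Methods and outline.

We use the model of Littlestone [14]. A deterministic learner receives instances one at a time, predicts whether each belongs to a hidden target, and is then told the answer. For a concept class $C$, let $opt(C)$ be the least worst-case number of wrong predictions. The VC dimension of $C$ is the largest size of a set of instances on which $C$ realizes every labeling, and $\mathrm{VCdim}(C)\le opt(C)$.

Let $\mathcal R^k(n)$ be the class of reversible subsets of $\mathbf N^k$, with instances restricted to $\{0,\dots,n\}^k$, where $n\ge1$. Inequalities, maxima, and absolute values of vectors are taken componentwise. A *lattice* is any subgroup of $\mathbf Z^k$, and a *flat* is an affine subspace of $\mathbf R^k$.

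**2.1. Languages and letter counts.** A language $L$ is *zero-reversible* if $uv,\,u'v,\,uw\in L$ implies $u'w\in L$. For regular languages this is Angluin's characterization [2]. For commutative languages it coincides with substitutability [3]. Let $\pi(w)$ be the vector of letter counts of $w$.

LEMMA 2.1. *A commutative language $L$ is zero-reversible if and only if $\pi(L)$ is reversible.*

*Proof.* The identity $\pi(u'w)=\pi(uw)-\pi(uv)+\pi(u'v)$ gives one direction. For the other, let $x,y,z\in\pi(L)$ with $y\le x+z$. Put $a=\min(x,y)$ and $b=y-a$, so that $b\le z$. Choose words $u,v,w,u'$ with counts $a,\ b,\ x-a,\ z-b$. Then $uv,u'v,uw\in L$, and $\pi(u'w)=x-y+z$. □

Without commutativity no good bound is possible. Every subset of $\{ww:|w|=m\}$ is zero-reversible, so words of length $2m$ can force $k^m$ mistakes.

**2.2. The closure algorithm.** An intersection of reversible sets is reversible. The *closure algorithm* predicts with the smallest reversible set containing the positive examples seen so far, and thus errs only on positive examples. We write $M_{\rm CLOSURE}$ for its mistake bound.

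We use one result from [8]. By Theorem 5.1 there, a sequence of vectors in $\{-n,\dots,n\}^k$, each outside the lattice generated by its predecessors, has at most $k+\lfloor k\log(n\sqrt k)\rfloor$ terms. Subtracting the first point of a sequence from the others gives the following form.

LEMMA 2.2. *A sequence of points in $\{0,\dots,n\}^k$, each outside the coset generated by its predecessors, has at most $k^2\log4n$ terms.*

**2.3. Outline of the paper.** In §3 we cover any reversible set by boundedly many flats of a special kind. On such a flat the set is a trace, and so is every larger reversible set. Section 4 contains the lower bounds, and §5 analyzes the closure algorithm. Section 6 treats $j$-reversible languages and other polyhedra, and §7 concludes. The efficient implementation is in the Appendix.

## 3. The structure of reversible sets.

Fix a reversible set $S\subseteq\mathbf N^k$ and put $D=S-S$. Reversibility says that if $x\in S$, $v\in D$, and $x+v\ge0$, then $x+v\in S$.

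DEFINITION. A vector $v\in D$ is *short at* $z\in S$ if $2k|v|\le z$. A flat is *thick* for $S$ if it has the form $z+W$, where $z\in S$ and $W$ is spanned by vectors short at $z$.

Each point of $S$ is a thick flat. A flat that is thick for $S$ is thick for every reversible superset of $S$.

THEOREM 3.1. *There are integers $r_k$ with $\log r_k=(1+o(1))2^k/\sqrt{2\pi k}$ such that every reversible $S\subseteq\mathbf N^k$ is covered by at most $r_k$ thick flats. The set $S$ meets each of them in a trace, so $f(k)\le r_k$.*

We first cover the part of $S$ lying below twice a given point of $S$. We then show that few such points are needed for any finite subset of $S$. A dimension count passes from finite subsets to $S$.

**3.1. Thick flats.**

LEMMA 3.2. *If $A$ is thick, then $S\cap A$ is a trace. In particular, $S$ contains every nonnegative point of a coset generated by points of $S\cap A$.*

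*Proof.* Write $A=z+W$, where $W$ has a basis $u_1,\dots,u_d$ of vectors short at $z$. Let $U$ be the lattice they generate. Then
$$\Big|\sum_jc_ju_j\Big|\le z/4\qquad\text{whenever all }|c_j|\le1/2.\tag{2}$$
Call an integer point $p\in A$ *deep* if $p\ge z/4$.

Suppose that $p$ and $q$ are deep, $p\in S$, and $q-p=\sum a_ju_j\in U$. Let $s$ run from 0 to 1, and let $b_j$ be a nearest integer to $sa_j$, changing one $b_j$ at a time. The points $p+\sum b_ju_j$ form a walk from $p$ to $q$ with steps $\pm u_j\in D$. By (2), each is within $z/4$ of a point of the segment $pq$, and so is nonnegative. Hence $q\in S$. Thus in each class modulo $U$, either all the deep points lie in $S$ or none do.

Let $G$ consist of those $v\in W\cap\mathbf Z^k$ for which the deep points of $z+v+U$ lie in $S$. Then $0\in G$. By (2), every class modulo $U$ has a representative with $|v|\le z/4$. For two such representatives $v,v'\in G$, the point $(z+v)-(z+v')+z$ is deep and lies in $S$. So $v-v'\in G$, and $G$ is a lattice.

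Now take any $x\in A\cap\mathbf N^k$. Choose $u\in U$ with $|u-(x-z)/2|\le z/4$. Both $z+u$ and $x-u$ are within $z/4$ of $(x+z)/2$, so both are deep. Therefore $z+u\in S$, and $\pm u\in D$. It follows that
$$x\in S\iff x-u\in S\iff x-z\in G.$$
Hence $S\cap A=(z+G)\cap\mathbf N^k$. □

The next lemma follows the branching scheme of Lenstra [13].

LEMMA 3.3. *Let $T\subseteq S$ be a finite set of affine dimension $d$ that is the intersection of a coset $\Gamma$ with a convex set. Then $T$ is covered by at most $(10k^3)^{kd}$ thick flats.*

*Proof.* We use induction on $d$, the case $d=0$ being clear. Choose $t_0,\dots,t_d\in T$ spanning a simplex of largest volume, and give the point $t_0+\sum a_j(t_j-t_0)$ the coordinates $(a_1,\dots,a_d)$. By maximality, $T$ lies in $[-1,1]^d$. Cut this cube into $(10k^3)^d$ cubes of side $\epsilon=1/(5k^3)$. If the part of $T$ in each small cube has dimension less than $d$, apply induction to these parts.

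Otherwise $T-T$ contains independent vectors $u_1,\dots,u_d$ whose coordinates are at most $\epsilon$ in absolute value. By rounding, there is a point $p\in t_0+\sum\mathbf Zu_j\subseteq\Gamma$ with every coordinate within $d\epsilon/2$ of $1/(d+1)$. The coordinates of $p\pm2ku_j$ then differ from $1/(d+1)$ by at most
$$\frac{5k\epsilon}2=\frac1{2k^2}\le\frac1{d(d+1)}.$$
So $p$ and all the points $p\pm2ku_j$ lie in the simplex. Consequently $p\in T$, and since the simplex lies in the nonnegative orthant, each $u_j$ is short at $p$. Thus the affine hull of $T$ is thick. □

LEMMA 3.4. *For every $z\in S$, the set $\{x\in S:x\le2z\}$ is covered by at most $Q_k=(4k)^k(10k^3)^{k^2}$ thick flats.*

*Proof.* Cover the box $[0,2z]$ by $(4k)^k$ boxes with sides $z_i/(2k)$. Let $B$ be one of them, suppose that $T=S\cap B$ is nonempty, and let $\Lambda$ be the lattice generated by $T-T$. Every $v\in T-T$ is short at $z$, and $z+v\in S$. Lemma 3.2 therefore gives $(z+\Lambda)\cap\mathbf N^k\subseteq S$.

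Fix $x\in T$. If $y\in(x+\Lambda)\cap B$, then $z+y-x$ is nonnegative and so lies in $S$. Hence $y-x\in D$ and $y\in S$. This shows that $T=(x+\Lambda)\cap B$, and Lemma 3.3 applies. □

**3.2. Merging points.** Let $\delta_k$ be the Dedekind number, that is, the number of families of subsets of $\{1,\dots,k\}$ that are closed under taking subsets. Kleitman [12] proved that $\log\delta_k\sim\binom k{\lfloor k/2\rfloor}$. Hence
$$\log\delta_{k-1}\sim2^k/\sqrt{2\pi k}.\tag{3}$$
The following is a form of the upper bounds in [9], [15]. We include its short proof. Lists may have repeated entries.

LEMMA 3.5. *A list of more than $\delta_{k-1}$ points of $\mathbf N^k$ has entries $x,y,z$, in three different positions, with $y\le\max(x,z)$.*

*Proof.* Break ties arbitrarily, so that each component $i$ defines a linear order $<_i$ on the entries. For $y<_kz$ let $F(y,z)=\{i<k:y<_iz\}$. Label $y$ by the family of all subsets of the sets $F(y,z)$ with $y<_kz$. Two entries $x<_ky$ receive the same label, so $F(x,y)\subseteq F(y,z)$ for some $z$ with $y<_kz$. Then $y_i\le z_i$ for $i\in F(x,y)\cup\{k\}$, and $y_i\le x_i$ for all other $i$. □

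We would like $x-y+z$ to be nearly as large as both $x$ and $z$, so that it can replace them. This can fail in a component where $x_i$ is close to $y_i$ and $z_i$ is much smaller. The next lemma supplies a fourth point that repairs all such components, at a cost that does not affect (3).

DEFINITION. Let $\lambda$ be a nondecreasing map from $\mathbf N$ to a linearly ordered set, and call $\lambda(a)$ the *level* of $a$. Write $a\approx b$ if $\lambda(a)=\lambda(b)$, and $a\prec b$ if $\lambda(a)<\lambda(b)$. Entries $x,y,z,u$ of a list form a *good quadruple* if $x$ and $z$ occupy different positions and every component $i$ satisfies one of the following:

(a) $x_i\approx y_i\approx z_i\approx u_i$;

(b) $y_i\le\max(x_i,z_i)$ and $y_i\prec\max(x_i,z_i,u_i)$.

LEMMA 3.6. *There are integers $b_k$ with $\log b_k=\log\delta_{k-1}+O(2^{0.94k})$ such that, for every $\lambda$, every list of more than $b_k$ points of $\mathbf N^k$ has a good quadruple.*

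*Proof.* A *type* is a pair $(J,I)$ of subsets of $\{1,\dots,k\}$, each of size at most $k/10$. By the entropy bound on binomial sums, the number $\tau$ of types is at most $2^{0.94k}$. An ordered pair of points $(p,q)$ *has* type $(J,I)$ if $p_i\approx q_i$ for $i\in J$ and $p_i\prec q_i$ for $i\in I$. A pair may have many types. Put
$$b_0=1,\qquad b_k=2^k\,b_{k-t}\,4^\tau\,\delta_{k-1},\qquad\text{where }t=\lceil k/10\rceil.$$
Since $\log\delta_{j-1}\le2^{j-1}$, the recurrence gives $\log b_j=O(2^j)$. Applying this with $j=k-t\le0.9k$ gives the stated estimate.

We use induction on $k$. For $k=0$ any two entries suffice. If more than $b_{k-t}$ entries have the same levels in some $t$ components, delete those components and apply induction to these entries. Condition (a) holds in the deleted components.

Otherwise each entry agrees in level, in $t$ or more components, with at most $2^kb_{k-t}$ entries, itself included. We can then choose greedily a set $X_0$ of more than $4^\tau\delta_{k-1}$ entries, any two of which agree in level in at most $k/10$ components.

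The *profile* of $p$ in a set $X$ is the set of all types of pairs $(p,q)$ with $q\in X$. Let $X_1$ be a largest subset of $X_0$ whose members have the same profile in $X_0$. Let $X_2$ be a largest subset of $X_1$ whose members have the same profile in $X_1$. Then $|X_2|>\delta_{k-1}$, so Lemma 3.5 gives distinct $x,y,z\in X_2$ with $y\le\max(x,z)$. Put
$$J=\{i:x_i\approx y_i\},\qquad J'=\{i:z_i\approx y_i\},$$
$$I=\{i\in J':x_i\prec y_i\},\qquad I'=\{i\in J:z_i\prec y_i\}.$$
All four sets have size at most $k/10$.

The pair $(x,y)$ has type $(J,I)$. Since $x$ and $y$ have the same profile in $X_1$, some pair $(y,v)$ with $v\in X_1$ has this type too. The pair $(z,y)$ has type $(J',I')$. Since $z$ and $v$ have the same profile in $X_0$, some pair $(v,u)$ with $u\in X_0$ has that type too.

We check that $x,y,z,u$ is good. If $y_i\prec\max(x_i,z_i)$, then (b) holds. Otherwise $y_i\approx\max(x_i,z_i)$, and there are three cases.

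1. If $i\in J\cap J'$, then $y_i\approx v_i\approx u_i$, and (a) holds.
2. If $i\in I$, then $y_i\prec v_i\approx u_i$, and (b) holds.
3. If $i\in I'$, then $y_i\approx v_i\prec u_i$, and (b) holds. □

We apply this with geometrically growing levels, a device familiar from the study of integer hulls [4]. For an integer $h\ge2$ define
$$\lambda_h(0)=-\infty,\qquad\lambda_h(a)=\lfloor\log_{1+1/h}a\rfloor\quad(a\ge1).\tag{4}$$
Numbers $a,b$ of the same level satisfy $|a-b|\le\min(a,b)/h$.

LEMMA 3.7. *Let $g$ be a positive integer and let $X\subseteq S$ have at most $2^g$ points. There is a set $Z\subseteq S$ of at most $(g+1)(16g^2+1)^kb_k$ points such that every $x\in X$ satisfies $x\le2z$ for some $z\in Z$.*

*Proof.* Use the levels (4) with $h=4g$. Color each positive integer by its level modulo $h^2+1$, and give 0 any one of these colors. If $a\prec b$ have the same color, then $a\le(1+1/h)^{-h^2}b\le b/h$.

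A list of more than $E=(h^2+1)^kb_k$ points of $S$ has more than $b_k$ entries with the same colors in all components. Let $x,y,z,u$ be a good quadruple among them, and put $w=(x-y+z)-y+u$. We claim that
$$x-y+z\ge0\quad\text{and}\quad w\ge(1-2/h)\max(x,z).$$
In a component satisfying (a), any two of the four numbers differ by at most $1/h$ times the smallest, and both inequalities follow. In a component satisfying (b), the first is immediate, and the second follows from $y_i\le\max(x_i,z_i,u_i)/h$. Two applications of reversibility now give $w\in S$.

Start with the list $X$, and give every entry rank 0. While more than $E$ entries have a common rank $j$, replace two of them, $x$ and $z$, by such a point $w$, of rank $j+1$. An entry of rank $j$ has replaced $2^j$ points of $X$ and is at least $(1-2/h)^j$ times each of them. Thus $j\le g$, and $(1-2/h)^g\ge1/2$. At the end at most $(g+1)E$ entries remain. □

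**3.3. From finite subsets to the whole set.** We use a standard dimension argument.

LEMMA 3.8. *Let $p_1,\dots,p_s\in\mathbf R^k$. Suppose that for each $j$ some union of at most $r$ flats contains $p_1,\dots,p_{j-1}$ and not $p_j$. Then $s\le(r+1)^k$.*

*Proof.* For each flat in the $j$th union, choose an affine function that vanishes on it and not at $p_j$. The product of these functions has degree at most $r$, vanishes at $p_1,\dots,p_{j-1}$, and does not vanish at $p_j$. The $s$ products are therefore linearly independent, in a space of dimension at most $(r+1)^k$. □

*Proof of Theorem 3.1.* Put $r(g)=(g+1)(16g^2+1)^kb_kQ_k$. This is a polynomial in $g$, so there is a least positive integer $g$ with $(r(g)+1)^k\le2^g$. Let $r_k=r(g)$.

By Lemmas 3.7 and 3.4, any $2^g$ or fewer points of $S$ are covered by at most $r_k$ thick flats. If $S$ had no such cover, we could repeatedly cover the points chosen so far and choose a new point of $S$ outside the cover. This would produce $2^g+1$ points, contradicting Lemma 3.8. So $S$ has such a cover, and Lemma 3.2 gives the traces.

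For large $k$ the value $4^k$ satisfies the condition on $g$, so $g\le4^k$. Hence $\log r_k=\log b_k+O(k^2\log k)$, and Lemma 3.6 and (3) complete the proof. □

## 4. Lower bounds.

**4.1. Sets to which the operation never applies.** We begin with the lexicographic construction of [15], allowing more than two choices at each digit.

DEFINITION. Sets $K_1,\dots,K_t\subseteq\{0,1\}^k$ are *separating* if the following holds. Whenever $a\ne a'$ lie in $K_l$ and $b\ne b'$ lie in $K_{l'}$, with $a=b$ if $l=l'$, some $i$ has $a_i=b_i=1$ and $a'_i=b'_i=0$.

LEMMA 4.1. *If $K_1,\dots,K_t$ are separating, there is a set of $\prod_l|K_l|$ points of $\mathbf N^k$, with components less than $2^{2^t-1}$, in which $x-y+z\ge0$ only when $y\in\{x,z\}$. Every subset of this set is reversible.*

*Proof.* Let $Y$ consist of the vectors $\sum_l2^{t-l}a^{(l)}$ with $a^{(l)}\in K_l$. Take $x,y,z\in Y$ with $y\notin\{x,z\}$. Let $l$ and $l'$ be the first places at which the sequence defining $y$ differs from those defining $x$ and $z$, respectively. The separating property at $l$ and $l'$ gives a component with $y_i>\max(x_i,z_i)$.

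Now replace every component $c$ of every vector by $2^c-1$. Since $2^c-1>2(2^{c-1}-1)$, the new vectors satisfy $y_i>x_i+z_i$. □

THEOREM 4.2. *For $k\ge4$, $\ \log f(k)\ge\binom{k-1}{\lfloor k/2\rfloor-1}-k$.*

*Proof.* Let $F_1,\dots,F_t$ be the subsets of $\{1,\dots,k\}$ of size $\lfloor k/2\rfloor$ that contain 1. Any two of them intersect, are incomparable, and miss a common element. So the sets $K_l$ consisting of the indicator vectors of $F_l$ and its complement are separating. Let $S$ be the resulting reversible set of $2^t$ points.

A trace of a coset of $\Lambda$ with more than $2^k$ points has two distinct points $x,z$ that are congruent modulo $2\Lambda$. It contains their midpoint $y$, and $x-y+z=y\ge0$. No such trace lies in $S$, so at least $2^{t-k}$ traces are needed. □

Theorems 3.1 and 4.2 prove (1). The next bound uses random separating systems in the sense of [6].

THEOREM 4.3. *If $k\ge100$ and $\log\log4n\le2^{\lfloor k/100\rfloor}$, then*
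$$\mathrm{VCdim}(\mathcal R^k(n))\ge(\log4n)^{\lfloor k/100\rfloor/3}.$$

*Proof.* Let $q=2^{\lfloor k/100\rfloor}$. Choose $q^2$ independent uniform vectors in $\{0,1\}^k$, and divide them into $q$ groups of $q$. There are at most $q^8$ separation requirements, and each fails with probability at most $(15/16)^k$. Since $q^8(15/16)^k<1$, there exist $q$ separating sets of size $q$.

Apply Lemma 4.1 to $t=\lfloor\log\log(2n+2)\rfloor$ of them, noting that $1\le t\le q$. We obtain $q^t$ points of $\{0,\dots,n\}^k$ on which every labeling is realized. Finally, $\log4n<2^{t+1}+1\le8^t$, which gives the stated bound. □

**4.2. Large instances.** For larger $n$ we place a separate learning problem at each point of a similar configuration. The problem used is the elementary one of finding a residue bit by bit.

LEMMA 4.4. *For $0\le\alpha<2^e$ let $\Lambda_\alpha=\{(a,b)\in\mathbf Z^2:b\equiv\alpha a\pmod{2^e}\}$. An adversary can force $e$ mistakes on these targets with instances in $\{0,\dots,2^{e-1}\}^2$.*

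*Proof.* Before trial $j$, the adversary has fixed only $\beta=\alpha\bmod2^{j-1}$. It presents $2^{e-j}(1,\beta)$. This point lies in $\Lambda_\alpha$ exactly when $\alpha\equiv\beta\pmod{2^j}$, so the next bit of $\alpha$ can be chosen to contradict the prediction. □

Padding with zero components gives
$$opt(\mathcal R^k(n))\ge\log n\qquad(k\ge2).\tag{5}$$
To obtain a large coefficient of $\log n$, we need a configuration with many more points than there are values in any one component. We arrange this by omitting different digits from different components.

THEOREM 4.5. *For all sufficiently large $k$,*
$$\liminf_{n\to\infty}\frac{opt(\mathcal R^k(n))}{\log n}\ge2^{2^k/k^6}.$$

*Proof.* Let $s=\lceil2^k/k^6\rceil$, $t=ks$, and $m=2^{t-s}$. There are $\Omega(2^k/\sqrt k)$ subsets of $\{1,\dots,k\}$ of size $\lfloor k/2\rfloor$ that contain $1,\dots,6$ and avoid $7,\dots,12$. For each such $F$, at most $k^4$ such sets $F'$ have $|F\setminus F'|\le2$. So for large $k$ we can choose $F_1,\dots,F_t$ greedily with $|F_l\setminus F_{l'}|\ge3$ whenever $l\ne l'$.

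For $\sigma\in\{0,1\}^t$, let $F_l^\sigma$ be $F_l$ if $\sigma_l=1$, and its complement otherwise. Let $y_i(\sigma)$ be the number whose binary digits, most significant first, record whether $i\in F^\sigma_l$, as $l$ increases through the indices with $l\not\equiv i\pmod k$. Then $0\le y_i(\sigma)<m$.

If $\sigma$ and $\sigma'$ first differ at $l$, then $y_i(\sigma)>y_i(\sigma')$ for every $i\in F_l^\sigma$, with at most one exception. Any two sets $F_l^\sigma,F_{l'}^\sigma$ share at least three elements, and each $F_l^\sigma$ contains at least two elements of each residue class modulo 3. Hence the set $Y$ of the $2^t$ vectors $y(\sigma)$ has the following properties.

(i) If $x,y,z\in Y$ and $y\notin\{x,z\}$, then $y_i>\max(x_i,z_i)$ for some $i$.

(ii) If $y,z\in Y$ are distinct, then each residue class modulo 3 contains an $i$ with $y_i>z_i$.

Let $n$ be large, and put $e=\lfloor(\log n)/m\rfloor-3$ and $R=2^{e+3}$. Let $\Delta$ be the set of $(a_0,a_1,a_2)\in\mathbf N^3$ with sum $2^e$. For $y\in Y$ define an injective affine map $\phi_y$ by
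$$\phi_y(a)_i=R^{y_i}(2a_{i\bmod3}+1).$$
For $a\in\Delta$ we have $R^{y_i}\le\phi_y(a)_i<R^{y_i+1}/2$. So the sets $\phi_y(\Delta)$ are disjoint and lie in $\{0,\dots,n\}^k$.

We claim that $\bigcup_y\phi_y(S_y)$ is reversible for any reversible sets $S_y\subseteq\Delta$. Suppose that $w=\phi_x(a)-\phi_y(b)+\phi_z(c)\ge0$, where $a\in S_x$, $b\in S_y$, and $c\in S_z$. By (i), $y\in\{x,z\}$, and by symmetry we may assume that $x=y$.

If also $z=y$, then $w=\phi_y(a-b+c)$. Nonnegativity of $w$ forces $a-b+c\ge0$, so $w\in\phi_y(S_y)$. If $z\ne y$ and $a\ne b$, then $a_j<b_j$ for some $j$, because $a$ and $b$ have the same sum. By (ii) some $i\equiv j\pmod3$ has $y_i>z_i$, and then $w_i<0$, a contradiction. If $a=b$, then $w=\phi_z(c)$. This proves the claim.

The adversary can therefore apply Lemma 4.4 independently for each $y$, using sets of the form $S_y=\{a\in\Delta:(a_1,a_2)\in\Lambda_\alpha\}$. It forces $2^te\ge2^s\log n-2^{t+2}$ mistakes. □

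## 5. Mistake bounds.

Let $x_1,\dots,x_t$ be the instances on which the closure algorithm errs. Let $S_j$ be the smallest reversible set containing the first $j$ of them, so that $x_j\in S_j\setminus S_{j-1}$.

THEOREM 5.1. *$M_{\rm CLOSURE}(\mathcal R^k(n))\le c_k\log4n$, where $c_k=2k^2(r_k+1)^{k+1}=2^{O(2^k\sqrt k)}$.*

*Proof.* Write $r=r_k$ and $\beta=\lfloor k^2\log4n\rfloor$. Let $A$ be thick for $S_j$, and suppose that $x_l\in A$ with $l>j$. Then $A$ is thick for $S_{l-1}$. By Lemma 3.2, $x_l$ lies outside the coset generated by the earlier mistakes in $A$. By Lemma 2.2, at most $\beta$ mistakes after the $j$th lie in $A$.

Let $U_j$ be a union of at most $r$ flats that are thick for $S_j$ and cover it. Among any $r\beta+1$ mistakes after the $j$th, one lies outside $U_j$. Starting from $j_0=0$, we can thus choose $s=\lfloor t/(r\beta+1)\rfloor$ indices $j_1<\dots<j_s$ with $x_{j_l}\notin U_{j_{l-1}}$. The set $U_{j_{l-1}}$ contains all the points chosen before $x_{j_l}$, so $s\le(r+1)^k$ by Lemma 3.8. Hence
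$$t<(r\beta+1)\big((r+1)^k+1\big)\le2(r+1)^{k+1}\beta.\qquad\square$$

For smaller $n$, a packing argument does better.

THEOREM 5.2. *$M_{\rm CLOSURE}(\mathcal R^k(n))\le4^k(\log4n)^{k+1}$.*

*Proof.* Divide $\{0,\dots,n\}$ into $\{0\}$ and the intervals $[2^a,2^{a+1})$. This divides the instances into at most $(\log4n)^k$ cells. Fix a cell, and let $z$ be the first mistake in it. We may assume that $z\ne0$, since the cell of 0 has no other point. On the vectors that vanish wherever $z$ does, define $\|v\|=\max\{|v_i|/z_i:z_i>0\}$.

Each later mistake $x_j$ in the cell has $\|x_j-z\|\le1$. Choose $v_j$ of least norm such that $z+v_j\in S_j\setminus S_{j-1}$. Then $1/n\le\|v_j\|\le1$.

We claim that $\|v_j-v_l\|\ge\|v_j\|$ for any two such indices $l<j$. If not, the point $p=(z+v_j)-(z+v_l)+z$ is nonnegative and so lies in $S_j$. By the minimality of $v_j$, it lies in $S_{j-1}$. But then $z+v_j=p-z+(z+v_l)\in S_{j-1}$, a contradiction.

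Thus the $v_j$ with norm in $(2^{-a-1},2^{-a}]$ are more than $2^{-a-1}$ apart. The ball of radius $2^{-a}$ is covered by $4^k$ boxes of diameter $2^{-a-1}$, so there are at most $4^k$ of them. Since $0\le a\le\log n$, the cell contains at most $1+4^k\log2n\le4^k\log4n$ mistakes. □

Combining these theorems with (5) and Theorems 4.3 and 4.5 gives the following.

COROLLARY 5.3.

1. *For each fixed $k\ge2$, both $opt(\mathcal R^k(n))$ and $M_{\rm CLOSURE}(\mathcal R^k(n))$ are $\Theta(\log n)$. For each of them, the lower and upper limits of the ratio to $\log n$ are $2^{2^{k\pm O(\log k)}}$ as $k\to\infty$.*
2. *For $k\ge100$ and $\log\log4n\le2^{\lfloor k/100\rfloor}$, both quantities and $\mathrm{VCdim}(\mathcal R^k(n))$ are $(\log4n)^{\Theta(k)}$, with absolute constants in the exponent.*

## 6. Generalizations and applications.

**6.1. The rest of Angluin's hierarchy.** A language $L$ is *$j$-reversible* if, for every word $v$ of length $j$, the conditions $uvw,\,u'vw,\,uvw'\in L$ imply $u'vw'\in L$ [2].

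COROLLARY 6.1. *The commutative $j$-reversible languages over $k$ letters can be learned with at most $\binom{j+k}kc_k\log4n$ mistakes on words of length at most $n$.*

*Proof.* For $|v|=j$, the language $\{w:vw\in L\}$ is commutative and zero-reversible, and depends only on $\pi(v)$. Run one copy of the closure algorithm for each value of $\pi(v)$, and send the instance $vw$ to the appropriate copy as $\pi(w)$. Memorize the labels of shorter words by their letter counts. There are $\binom{j+k}k$ count vectors with sum at most $j$, and each accounts for at most $c_k\log4n$ mistakes. □

**6.2. Other polyhedra.** Let $P=\{x\in\mathbf Z^d:Cx\le b\}$, where $C$ is a $k\times d$ integer matrix of rank $d$ and $b\in\mathbf Z^k$.

COROLLARY 6.2. *Suppose that $S\subseteq P$ contains $x-y+z$ whenever $x,y,z\in S$ and $x-y+z\in P$. Then $S$ is the intersection of $P$ with a union of at most $f(k)$ cosets.*

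*Proof.* The injective affine map $x\mapsto b-Cx$ takes $S$ to a reversible set. The preimage of a trace is empty or is the intersection of $P$ with a coset. □

*Remark.* No bound in terms of $d$ alone exists once $d\ge4$. Let $S=\{(s,s^2,s^3,s^4):1\le s\le N\}$, and let $P$ be the set of integer points in its convex hull. If $x,z\in S$ have parameters $a,c$, consider the affine function that equals $(s-a)^2(s-c)^2$ on $S$. It is nonnegative on $P$, and negative at $x-y+z$ for every $y\in S\setminus\{x,z\}$. So $S$ satisfies the hypothesis. The midpoint argument of Theorem 4.2 shows that at least $N/16$ cosets are needed.

## 7. Conclusions.

Requiring closure under $x-y+z$ only inside the orthant turns one coset into a bounded number of cosets, and the logarithm of that number is asymptotic to the logarithm of the Dedekind number $\delta_{k-1}$. The logarithmic mistake bound for lattices consequently extends to all commutative zero-reversible languages, with an unavoidable doubly exponential dependence on the size of the alphabet. We have not determined $f(3)$, and we have located the coefficient of $\log n$ only up to a factor $k^{O(1)}$ in its logarithm.

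## 8. Appendix: Computing the closure.

A closure in $\mathbf N^k$ may extend far beyond the examples. We avoid this by adding a slack component. Suppose first that $n$ is known. Put $\kappa=k+1$ and $N=kn$, and replace each instance $x$ by
$$\hat x=\Big(x,\ N-\sum_ix_i\Big).$$
If $S$ is reversible, then so is $\{\hat x:x\in S\}\cap\mathbf N^\kappa$. It therefore suffices to run the closure algorithm on the new instances. Every point of every closure now has component sum $N$.

Divide $\{0,\dots,N\}^\kappa$ into boxes, called *cells*, according to the levels (4) with $h=2\kappa$. There are $(k\log4n)^{O(k)}$ cells.

ALGORITHM R. For each cell $B$, keep a list of points inserted into $B$, initially empty. Let $\Gamma_B$ be the coset they generate, or the empty set if there are none. The hypothesis is $H=\bigcup_B(\Gamma_B\cap B)$.

1. *Prediction.* Predict "+" exactly when $\hat x\in H$.
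2. *Update.* After a mistake, insert $\hat x$ into its cell. Then, while there are $x,y,z\in H$ such that $w=x-y+z$ is nonnegative and not in $H$, insert $w$ into its cell.

THEOREM 8.1. *Algorithm R makes at most $c_{k+1}\log4kn$ mistakes. Each prediction takes time polynomial in $k$ and $\log 4n$, and all the updates together take time $(k\log4n)^{O(k)}$.*

*Proof.* Let $S'$ be the closure of the positive examples $\hat x$, and suppose that all points inserted so far lie in $S'$. Two inserted points $x,z$ in the same cell satisfy $2\kappa|x-z|\le z$. So the affine hull of the inserted points of a cell is thick for $S'$, and Lemma 3.2 gives $H\subseteq S'$. The next inserted point then lies in $S'$ as well. When an update ends, $H$ is reversible and contains the positive examples, so $H=S'$. The mistake bound follows from Theorem 5.1.

By Lemma 2.2, each cell receives at most $\kappa^2\log4N$ insertions during the entire run. The Smith normal form of an integer matrix, with its transforming matrices, is computable in polynomial time [11]. It describes each nonempty $\Gamma_B$ by at most $\kappa$ conditions of the form $\ell(w)=0$ or $\ell(w)\equiv0\pmod m$, where $\ell$ is an integer affine function and all the numbers have polynomially many bits. This gives the prediction time.

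To test the loop condition, try every choice of four cells for $x,y,z,w$, and every condition that $w$ might violate. A violation is expressed by $\ell(w)\ge1$, by $\ell(w)\le-1$, or by $1\le\ell(w)-qm\le m-1$ with a new integer variable $q$. (No violation is needed if the list for the cell of $w$ is empty.) Each choice gives an integer program in $O(k)$ variables. An integer program in $d$ variables can be solved in time $d^{O(d)}$ times a polynomial in its length [10]. The number of tests and the number of programs per test are both $(k\log4n)^{O(k)}$. □

If $n$ is unknown, use the guesses $2,4,16,\dots$, squaring the guess and restarting whenever an instance exceeds it. The logarithms of the guesses form a geometric series, so the total number of mistakes is at most $4c_{k+1}\log8k\,\log4n$. The time bounds keep the same form.
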